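# A Short Convergence Proof for Variable Fixing in the Continuous Quadratic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel proved that his variable fixing algorithm is well defined and ends with the optimal solution and an optimal multiplier of any feasible continuous quadratic knapsack problem with a positive diagonal Hessian and positive constraint coefficients. We obtain this theorem by a short induction on the number of variables that examines only the first iteration. The same proof applies when an arbitrary nonempty subset of the eligible variables is fixed at each step. One additional case covers the Bitran–Hax algorithm for the same problem.

**Key Words.** Quadratic programming, separable programming, resource allocation, pegging methods, finite termination.

## 1 Introduction

We consider the *continuous quadratic knapsack problem*

$$\text{P:}\qquad \min\ f(x):=\sum_{i=1}^n\big(\tfrac12 d_ix_i^2-a_ix_i\big)\quad\text{s.t.}\quad b^Tx=r,\quad l\le x\le u, \tag{1}$$

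where $n\ge1$, $a,b,d\in\mathbb R^n$, $r\in\mathbb R$, $d>0$ and $l\le u$. The cases $l_i=-\infty$, $u_i=+\infty$ and $l_i=u_i\in\mathbb R$ are allowed. We assume that P is feasible and write $x^*$ for its solution. Like Kiwiel (Ref. 1), we take $b>0$. This loses no generality, since a variable with $b_i=0$ decouples from the others, and one with $b_i<0$ can be replaced by its negative. For applications of P, see the survey in Ref. 2.

Variable fixing methods go back to Luss and Gupta (Ref. 3) and Bitran and Hax (Ref. 4). They solve P without its bounds, fix some variables at bounds that this solution reaches or violates, and repeat. Ref. 5 gives a related Newton method, and Ref. 6 extends variable fixing to semidefinite objectives.

Kiwiel observed that earlier analyses took for granted that a free variable always remains, or did not establish optimality of the last multiplier. His main result (Ref. 1, Theorem 4.1) settles both points. Its proof carries a bracket for the multipliers, together with several invariants, through the iterations. For more general separable objectives, Refs. 7–8 verify the Karush–Kuhn–Tucker (KKT) conditions in a series of propositions. When the variables are bounded on one side only, the multipliers move monotonically, and short proofs are available for methods of this kind (e.g., Ref. 9, Theorem 4). With two-sided bounds this monotonicity fails (cf. Example 5.1).

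Our first aim is a short proof of Kiwiel's theorem in full. The idea is to compare the first multiplier directly with the *last* one, whose properties are supplied by the induction hypothesis. A single chain of inequalities, (9) below, then shows that a free variable remains, that the smaller problem is feasible, and that the last multiplier is valid for the variables just fixed.

Second, we show that this argument also handles partial fixing and the tie rule of Bitran and Hax.

The ingredients have precedents. Reduction to a smaller problem of the same form underlies Ref. 4, and identity (8) is the first-iteration case of Ref. 1, Lemma 4.1(c). Induction on the number of variables, with the solution of a subproblem compared to the first trial solution, is familiar from decomposition algorithms on base polyhedra (Ref. 10, Section 8.2; see also Ref. 11, Proposition 5.7). Our contribution is to derive all of Kiwiel's theorem from (9).

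Section 2 records the one optimality fact we need, and Section 3 states the algorithm. The convergence proof is in Section 4. Section 5 treats the variants and compares our proof with earlier ones.

## 2 Basic Properties of the Problem

For $t\in\mathbb R$ and $i\in N:=\{1,\dots,n\}$, let

$$\hat x_i(t):=(a_i-tb_i)/d_i,\qquad x_i(t):=\min\{\max[\,l_i,\hat x_i(t)\,],u_i\}. \tag{2}$$

Thus $x(t)$ is obtained by *clipping* $\hat x(t)$ to the box $[l,u]$. Each function $x_i(\cdot)$ is nonincreasing and depends only on the data with index $i$. The set of optimal multipliers is

$$T_*:=\{\,t: b^Tx(t)=r\,\}.$$

The following is the standard Lagrangian sufficiency argument (Ref. 12).

**Lemma 2.1.** If $t\in T_*$, then $x(t)=x^*$.

**Proof.** Up to a constant, $f(x)+tb^Tx$ equals $\frac12\sum_i d_i[x_i-\hat x_i(t)]^2$, so $x(t)$ is its unique minimizer over the box. Since $x(t)$ is feasible and $tb^Tx$ is constant on the feasible set, $x(t)$ is the unique solution of P. □

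## 3 Variable Fixing Algorithm

We recall Algorithm 3.1 of Ref. 1. The sets $L_k$ and $U_k$ index the variables fixed at their lower and upper bounds, and $I_k:=N\setminus(L_k\cup U_k)$ indexes the free ones. Index sets used as subscripts select subvectors, and empty sums are zero.

**Algorithm 3.1.**

**Step 0. Start.** Let $L_1:=U_1:=\emptyset$ and $k:=1$.

**Step 1. Relaxation.** Let $x^k$ minimize $f(x)$ subject to $b^Tx=r$, $x_{L_k}=l_{L_k}$ and $x_{U_k}=u_{U_k}$. Let $t_k$ be the multiplier of the constraint $b^Tx=r$.

**Step 2. Violations.** With $I_k^l:=\{i\in I_k: x_i^k\le l_i\}$ and $I_k^u:=\{i\in I_k: x_i^k\ge u_i\}$, compute

$$\nabla_k:=\sum_{i\in I_k^l}b_i(l_i-x_i^k)\ge0,\qquad \Delta_k:=\sum_{i\in I_k^u}b_i(x_i^k-u_i)\ge0. \tag{3}$$

**Step 3. Termination test.** If $\nabla_k=\Delta_k$, replace $x_i^k$ by $l_i$ for $i\in I_k^l$ and by $u_i$ for $i\in I_k^u$, and stop.

**Step 4. Fixing.** If $\nabla_k>\Delta_k$, let $L_{k+1}:=L_k\cup I_k^l$ and $U_{k+1}:=U_k$. Otherwise, let $L_{k+1}:=L_k$ and $U_{k+1}:=U_k\cup I_k^u$.

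**Step 5. Repetition.** Return to Step 1 with $k+1$ in place of $k$.

The resource left for the free variables is

$$r_k:=r-b_{L_k}^Tl_{L_k}-b_{U_k}^Tu_{U_k}. \tag{4}$$

If $I_k\ne\emptyset$, then $b_{I_k}^T\hat x_{I_k}(\cdot)$ is affine with negative slope. By Lemma 2.1 with infinite bounds, the outcome of Step 1 is then uniquely determined by

$$b_{I_k}^T\hat x_{I_k}(t_k)=r_k,\qquad x^k_{I_k}=\hat x_{I_k}(t_k). \tag{5}$$

As in Ref. 1, the algorithm is called *well defined* if $I_k\neq\emptyset$ whenever Step 1 is reached.

By (3) and (5), fixed variables affect later iterations only through $r_k$. Hence, on the variables indexed by $I_2$, iterations $2,3,\dots$ are exactly a fresh run of the algorithm on the *reduced problem*, that is, P with $(N,r)$ replaced by $(I_2,r_2)$.

## 4 Convergence of the Algorithm

Feasibility of P enters the induction only through its consequence

$$b^Tl\le r\le b^Tu. \tag{6}$$

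**Lemma 4.1.** If (6) holds, then Algorithm 3.1 is well defined and stops at some iteration $k\le n$ with

$$x^k=x(t_k)\quad\text{and}\quad b^Tx(t_k)=r. \tag{7}$$

**Proof.** We use strong induction on $n\ge1$, assuming nothing when $n=1$. Clipping $x^1=\hat x(t_1)$ moves the components in $I_1^l$ to their lower bounds and those in $I_1^u$ to their upper bounds, and leaves the rest unchanged. Since $b^Tx^1=r$, this gives

$$b^Tx(t_1)=r+\nabla_1-\Delta_1. \tag{8}$$

If $\nabla_1=\Delta_1$, then Step 3 performs this clipping and stops, so (7) holds with $k=1$.

Suppose that $\nabla_1>\Delta_1$. Then $L:=I_1^l$ is nonempty and $x_L(t_1)=l_L$. Let $I:=I_2=N\setminus L$. By (6) and (8), we have $b^Tl\le r<b^Tx(t_1)$. Subtracting $b_L^Tl_L$ and using $x(t_1)\le u$, we get

$$b_I^Tl_I\ \le\ r_2\ <\ b_I^Tx_I(t_1)\ \le\ b_I^Tu_I. \tag{9}$$

Thus $I\neq\emptyset$, since otherwise (9) would give $0<0$, and the reduced problem satisfies (6). By the induction hypothesis, the remaining iterations are well defined and stop at some $k\le 1+|I|\le n$ with

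$$x_I^k=x_I(t_k)\quad\text{and}\quad b_I^Tx_I(t_k)=r_2. \tag{10}$$

As $x(\cdot)$ is nonincreasing, (10) and the strict inequality in (9) force $t_k>t_1$. Hence $l_L\le x_L(t_k)\le x_L(t_1)=l_L$, so $x_L(t_k)=l_L=x_L^k$. Together with (10) and $r=r_2+b_L^Tl_L$, this yields (7).

The case $\nabla_1<\Delta_1$ is the mirror image. With $U:=I_1^u$ and $I:=N\setminus U$, the chain (9) becomes $b_I^Tu_I\ge r_2>b_I^Tx_I(t_1)\ge b_I^Tl_I$. It gives (10), then $t_k<t_1$, and finally $x_U(t_k)=u_U=x_U^k$. □

Kiwiel's theorem follows at once.

**Theorem 4.1** (Ref. 1, Theorem 4.1)**.** Let P be feasible, with $b,d>0$. Then Algorithm 3.1 is well defined and stops at some iteration $k\le n$ with $x^k=x^*$ and $t_k\in T_*$.

**Proof.** Lemma 4.1 gives $t_k\in T_*$ and $x^k=x(t_k)$. Lemma 2.1 gives $x(t_k)=x^*$. □

## 5 Modifications and Relations with Other Proofs

### 5.1 Partial Fixing

Ref. 1, Section 5.2 notes that one may fix only those variables that violate their bounds strictly. In fact, any nonempty selection will do.

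**Theorem 5.1.** Let P be feasible, with $b,d>0$. The conclusions of Theorem 4.1 remain true if each execution of Step 4 replaces the set to be fixed, $I_k^l$ or $I_k^u$, by an arbitrary nonempty subset of it.

**Proof.** The proof of Lemma 4.1 uses only two properties of $L$, namely $L\ne\emptyset$ and $x_L(t_1)=l_L$, and likewise for $U$. It therefore applies unchanged, with the induction hypothesis taken over all admissible choices of subsets. □

Under partial fixing, a multiplier may leave the bracket formed by its predecessors.

**Example 5.1.** Let $n=4$, $b=d=(1,1,1,1)$, $a=0$, $r=0$, $l=(6,3,-9,-9)$ and $u=(9,9,-8,9)$. If only the smallest eligible index is fixed each time, the run is as follows.

| $k$ | $t_k$ | $x^k$ | $\nabla_k$ | $\Delta_k$ | Action |
|---|---|---|---|---|---|
| 1 | $0$ | $(0,0,0,0)$ | 9 | 8 | fix $x_1=6$ |
| 2 | $2$ | $(6,-2,-2,-2)$ | 5 | 6 | fix $x_3=-8$ |
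| 3 | $-1$ | $(6,1,-8,1)$ | 2 | 0 | fix $x_2=3$ |
| 4 | $1$ | $(6,3,-8,-1)$ | 0 | 0 | stop |

The first two iterations give the bracket $[0,2]$, yet $t_3=-1$. Algorithm 3.1 itself generates the multipliers $0,\ 4.5,\ 1$ on this instance, so its multipliers are not monotone either.

### 5.2 The Bitran–Hax Algorithm

In the form given in Ref. 1, Section 5.5, the Bitran–Hax algorithm is Algorithm 3.1 with Step 3 stopping only when $l_{I_k}\le x^k_{I_k}\le u_{I_k}$, that is, when $\nabla_k=\Delta_k=0$. A positive tie is passed to Step 4, which fixes $I_k^u$.

**Theorem 5.2** (Ref. 1, Theorem 5.1)**.** Let P be feasible, with $b,d>0$. Then the conclusions of Theorem 4.1 hold for the Bitran–Hax algorithm.

**Proof.** In the induction of Lemma 4.1, the only new case is $\nabla_1=\Delta_1>0$. Here $U:=I_1^u$ is nonempty. So is $I:=N\setminus U$, because $x_i^1<l_i\le u_i$ for some $i$. By (8), $r_2=b_I^Tx_I(t_1)$. Thus the reduced problem satisfies (6), and the induction hypothesis gives (10).

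As before, (7) follows once we know that $t_k\le t_1$. Suppose that $t_k>t_1$, and pick $i\in I_k\subset I$. The stopping test and the inequality $\hat x_i(t_1)<u_i$ give

$$x_i(t_k)=\hat x_i(t_k)<\hat x_i(t_1)\le x_i(t_1).$$

Since the other components are nonincreasing, $b_I^Tx_I(t_k)<b_I^Tx_I(t_1)=r_2$, contradicting (10). □

### 5.3 Comparison with Earlier Proofs

The proof in Ref. 1, Section 4 runs forward in $k$. It introduces lower and upper multiplier estimates and maintains three pairs of relations at these estimates, numbered (15)–(17) there. A six-part lemma shows that each new multiplier lies between the estimates, derives a fourth pair of relations, and restores the first three. The argument also calls on the KKT characterization of $x^*$, including existence of an optimal multiplier, and on a theorem that fixed variables have their optimal values (Ref. 1, Theorems 2.1–2.2).

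Section 4 above keeps only the clipping identity, the monotonicity of $x(\cdot)$ and Lagrangian sufficiency. Existence of an optimal multiplier and correctness of each fixing decision come out as consequences. The bracketing step is absent altogether: in Example 5.1 the conclusion of Ref. 1, Lemma 4.1(a) fails, while our proof still applies.

Bretthauer and Shetty (Ref. 7) treat a more general nonlinear problem with an inequality constraint. As described in Ref. 8, Section 4.4, their validation takes nine propositions. The equality-constrained case needs a further argument, given in Ref. 8, for the signs of the bound multipliers. For P, those signs are already contained in the identity $x^k=x(t_k)$ of Lemma 4.1.
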